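\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Exact Recovery in Statistical Matching \\ via a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Statistical matching seeks the law of $(X,Y,Z)$ when only the laws of $(X,Y)$ and $(X,Z)$ are known. Koo, Lim and Sohn select a joint law by a Schr\"odinger bridge, and their main theorem says that a suitably tuned bridge recovers a Gaussian population exactly. We prove this theorem by comparing one coefficient. The bridge objective equals the divergence from the true law plus the mean of a quadratic polynomial. The marginals fix the mean of every monomial except $yz$, and the right tuning parameter cancels that monomial. The proof needs no reduction to local problems, no restriction to Gaussian couplings and no differentiation. It also gives exact recovery in nonlinear regression models with Gaussian noise. Separately, we give a self-contained proof of the same authors' bound on the gain over conditional independence, with a better last term.
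\end{abstract}

\section{Introduction}
Two surveys of one population often record the same covariates but different outcomes. Statistical matching is the problem of combining such files \citep{dorazio06}. Formally, a vector $(X,Y,Z)$ has an unknown law $P$, of which we know the marginals $P_{X,Y}$ and $P_{X,Z}$. The conditional independence assumption (CIA) completes them to $P_\rho=P_XP_{Y\mid X}P_{Z\mid X}$, and so discards any association between $Y$ and $Z$ that $X$ does not explain.

\citet{koo26}, hereafter \textsf{KLS}, restore such association through a cost $c$ and a parameter $\lambda>0$. Their bridge $Q^\star$ is the law with the known marginals that is closest, in relative entropy, to the tilt of $P_\rho$ by $e^{-c/\lambda}$. Their main result, Theorem~3.2 of that paper, states that $Q^\star=P$ for Gaussian $P$, two particular costs and a suitable $\lambda$. Their other theorem bounds the gain of $Q^\star$ over $P_\rho$ from below. To prove recovery, they set up an optimization problem for each value of $X$ and solve its first-order condition for $\lambda$.

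This note checks directly that $P$ is optimal. The objective at a candidate $Q$ can be written as
\[
\KL(Q\|P)+\E_Q[g],\qquad g=\log\frac{dP}{dP_\rho}+\frac{c}{\lambda}.
\]
In the Gaussian case $g$ is a quadratic polynomial. If $\lambda$ is chosen so that $g$ has no $yz$ term, then $\E_Q[g]$ is determined by the known marginals. What remains is $\KL(Q\|P)$, whose only minimizer is $P$.

The underlying principle is classical: a feasible law is an entropy projection if its log-density has constant mean on the feasible set \citep{csiszar75,nutz21}. Its Gaussian form is familiar from covariance selection \citep{dempster72,speed86}. Reading a bilinear cost from the mixed term of a log-density is a known identification device in matching markets \citep{dupuy14,bojilov16}. We claim no novelty for these ideas. Our observation is that, applied to the global problem, they make the optimization in the recovery proof unnecessary.

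\paragraph{Contributions.}
First, we give a short and complete proof of the recovery theorem, including uniqueness among all couplings and the value of the tuning parameter. It occupies Appendix~\ref{app:recovery} and uses no other result of this note or of \textsf{KLS}. Second, the same calculation gives the converse, and it extends recovery to the non-Gaussian regression designs that \textsf{KLS} study by simulation. Third, so that both of their theorems are covered, we prove the improvement bound in a slightly stronger form.

\section{The Bridge Problem for Statistical Matching}
\label{sec:setting}

\subsection{Global formulation}
All variables take values in standard Borel spaces. Write $\Pi$ for the convex set of laws with marginals $P_{X,Y}$ and $P_{X,Z}$; it contains $P$ and $P_\rho$. We set $\KL(\mu\|\nu)=\E_\mu[\log(d\mu/d\nu)]$ if $\mu\ll\nu$, and $\KL(\mu\|\nu)=\infty$ otherwise. Gibbs' inequality states that $\KL(\mu\|\nu)\ge0$ for probability measures, with equality only when $\mu=\nu$. The bridge is
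\begin{equation}\label{eq:bridge}
Q^\star\in\arg\min_{Q\in\Pi}H(Q),\qquad H(Q)=\KL(Q\|P_\rho)+\frac1\lambda\,\E_Q[c].
\end{equation}
Each cost below is real-valued, and is either nonnegative or integrable under every $Q\in\Pi$. Thus $H$ is well defined, with values in $(-\infty,\infty]$.

Problem \eqref{eq:bridge} is the global bridge of \textsf{KLS}. They minimize $\KL(Q\|R)$ over $\Pi$, where
\begin{equation}\label{eq:R}
dR=M^{-1}e^{-c/\lambda}\,dP_\rho,\qquad M=\E_{P_\rho}[e^{-c/\lambda}],
\end{equation}
and $\KL(Q\|R)=H(Q)+\log M$. We drop the constant because one of their costs is unbounded below and can make $M$ infinite (Section~\ref{sec:ex-gauss}). In that case $H$ is the relative entropy with respect to the unnormalized tilt. In all cases $\lambda H$ is the $P_X$-average of their local objectives.

\subsection{Structural comparison to existing proofs}
The proof in \textsf{KLS} passes from \eqref{eq:bridge} to one transport problem for each $x$, parametrizes Gaussian couplings by their covariance, evaluates the entropy and the cost, and differentiates. To exclude non-Gaussian competitors, it also needs the fact that Gaussians maximize entropy at fixed covariance.

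One could instead solve the local problems by the theory of Gaussian entropic transport, where two methods are standard. The first solves the Schr\"odinger system with quadratic potentials \citep{janati20,mallasto22}. The second replaces a coupling by a Gaussian one and optimizes its covariance \citep{le21,peyre25}. Following the second method, \citet{georgakis27} express optimality through the off-diagonal precision block, and then obtain a two-marginal analogue of our identity \eqref{eq:identity} (their equation~(2.35) and Proposition~2.9). Those works must find an unknown optimizer. In the recovery problem the candidate is given, which allows three savings:

\begin{itemize}
\item \textbf{No local problems.} We do not use the equivalence between the local and global bridges.
\item \textbf{No Gaussian reduction.} One identity compares $P$ with every member of $\Pi$. It gives existence, optimality and uniqueness together.
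\item \textbf{No optimization.} We evaluate no Gaussian entropy, solve no equation for potentials and take no derivative. The only inequality is that of Gibbs.
\end{itemize}

\section{Theoretical properties}
\label{sec:theory}
We state the recovery theorem first and the improvement bound second. Their proofs are independent and appear in Appendix~\ref{app:proofs}.

\subsection{Analysis of exact recovery}
Let $P=\mathcal N(m,\Sigma)$ be the law of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, with $\Sigma_{XX}$ invertible. Given $X=x$, the pair $(Y,Z)$ is Gaussian, with mean affine in $x$ and a covariance matrix $S$ that does not depend on $x$. We write
\[
\sigma=S_{12}=\Sigma_{YZ}-\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XZ}.
\]
With $\sgn(0)=0$, the two costs of \textsf{KLS} are
\[
c_{\mathrm{oracle}}(y,z)=-\sgn(\sigma)\,yz,\qquad
c_{\mathrm{align}}(y,z)=\big|\E[X\mid Y=y]-\E[X\mid Z=z]\big|^2 .
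\]

\begin{theorem}[\textsf{KLS}, Theorem 3.2]\label{thm:recovery}
Let $c=c_{\mathrm{oracle}}$, or let $c=c_{\mathrm{align}}$ with $\sigma\,\Sigma_{YX}\Sigma_{XZ}>0$. When $\sigma\neq0$, assume that $\det S>0$. Then there is $\lambda^\star>0$ such that, at $\lambda=\lambda^\star$,
\begin{equation}\label{eq:identity}
H(Q)=H(P)+\KL(Q\|P)\qquad\text{for every }Q\in\Pi,
\end{equation}
with $H(P)$ finite. In particular, $Q^\star=P$ is the unique solution of \eqref{eq:bridge}. If $\sigma=0$, every $\lambda^\star>0$ works. Otherwise we may take
\begin{equation}\label{eq:lambda}
\lambda^\star=\frac{\beta\det S}{\sigma},\qquad
\beta=\begin{cases}
\sgn(\sigma) & \text{for } c_{\mathrm{oracle}},\\[2pt]
2\,\Sigma_{YX}\Sigma_{XZ}/(\Sigma_{YY}\Sigma_{ZZ}) & \text{for } c_{\mathrm{align}}.
\end{cases}
\end{equation}
\end{theorem}

The condition on $\det S$ is implicit in \textsf{KLS}, whose formula for $\lambda^\star$ equals zero without it. It loses no generality, because the conclusion is false in every case that it excludes. The next statement records this fact and shows that the sign condition is also necessary.

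\begin{proposition}\label{prop:converse}
Let $c$ be either cost, with no sign condition, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $\det S>0$, the unique bridge is the Gaussian law in $\Pi$ whose conditional covariance $q$ between $Y$ and $Z$ satisfies
\begin{equation}\label{eq:q}
\frac{q}{S_{11}S_{22}-q^2}=\frac\beta\lambda,\qquad q^2<S_{11}S_{22}.
\end{equation}
Hence $Q^\star=P$ if and only if $\lambda\sigma=\beta\det S$.
\item[(ii)] If $\det S=0$ and $\sigma\ne0$, then $P$ does not solve \eqref{eq:bridge}.
\end{enumerate}
\end{proposition}

Equation \eqref{eq:q} is the known scalar formula for Gaussian entropic transport \citep{bojilov16,janati20}. Here both the formula and the Gaussian form of the bridge follow from the recovery argument.

\subsection{A sharper bound for informative improvement}
Now let $P$ be arbitrary. \textsf{KLS} measure the gain of a law $Q$ over the CIA baseline by
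\begin{equation}\label{eq:gain}
\Delta_Z(Q)=\E_{P_{X,Y}}\big[\KL(P_{Z\mid X,Y}\|P_{Z\mid X})-\KL(P_{Z\mid X,Y}\|Q_{Z\mid X,Y})\big].
\end{equation}
This definition presupposes that the integrand is almost surely not of the form $\infty-\infty$.

\begin{theorem}\label{thm:gain}
Let $c\ge0$ with $\E_{P_\rho}[c^2]<\infty$, and put $\delta_c=\E_{P_\rho}[c]-\E_P[c]$ and $C=\frac12\E_{P_\rho}[c^2]$. Let $\lambda>0$, let $Q^\star$ solve \eqref{eq:bridge}, and let $M$ be as in \eqref{eq:R}. Whenever $\Delta_Z(Q^\star)$ is defined,
\begin{equation}\label{eq:bound}
\Delta_Z(Q^\star)\ \ge\ \frac{\delta_c}{\lambda}-\frac{C}{\lambda^2}+\frac12(\log M)^2 .
\end{equation}
\end{theorem}

Theorem~3.1 of \textsf{KLS} has $\frac12(1-M)^2$ as its last term. It follows from \eqref{eq:bound}, since $-\log M\ge1-M\ge0$. For a constant cost, \eqref{eq:bound} is an equality. The simplification here is modest. We keep their outline, replace their two scalar estimates by one use of Jensen's inequality, and prove the projection inequality that they quote. Their argument subtracts two global divergences, so it does not apply when both are infinite. A separate paragraph of our proof covers that case as well.

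\section{Examples}
\label{sec:examples}
We apply the cancellation to the population versions of the simulation designs in \textsf{KLS}.

\subsection{Gaussian design}
\label{sec:ex-gauss}
Take centered scalar variables with unit variances and $\Sigma_{XY}=\Sigma_{XZ}=\frac12$. Then $\sigma=\Sigma_{YZ}-\frac14$ and $\det S=\frac9{16}-\sigma^2$. Table~\ref{tab:lambda} lists the values given by \eqref{eq:lambda}.

\begin{table}[htbp]
\centering
\caption{(\textbf{Gaussian design}) The parameter $\lambda^\star$ at which recovery is exact.}
\label{tab:lambda}
\smallskip
\begin{tabular}{lcccc}
\toprule
$\Sigma_{YZ}$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\
\midrule
$c_{\mathrm{align}}$ & $5.6$ & $1$ & $0.4$ & $7/65$\\
$c_{\mathrm{oracle}}$ & $11.2$ & $2$ & $0.8$ & $14/65$\\
\bottomrule
\end{tabular}
\end{table}

Under $P_\rho$, the correlation of $Y$ and $Z$ is $\frac14$, so $YZ=\frac58G_1^2-\frac38G_2^2$ for independent standard normal $G_1,G_2$. For the oracle cost, $M$ is therefore finite exactly when $\lambda>\frac54$. In the last two columns the oracle tilt cannot be normalized at $\lambda^\star$, which is why we work with \eqref{eq:bridge}.

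\subsection{Regression designs}
Let $X$ have any law, and let $Y=f_Y(X)+e_1$ and $Z=f_Z(X)+e_2$ for measurable $f_Y,f_Z$. Suppose that $(e_1,e_2)\sim\mathcal N(0,S)$ is independent of $X$, with $\det S>0$ and $S_{12}>0$. For constants $s_Y,s_Z>0$, consider the residual cost
\[
c(x,y,z)=\Big(\frac{r_1}{s_Y}-\frac{r_2}{s_Z}\Big)^2,\qquad r_1=y-f_Y(x),\quad r_2=z-f_Z(x).
\]
Now $g=\log(dP/dP_\rho)+c/\lambda$ is a quadratic polynomial in $(r_1,r_2)$, and each residual has the same Gaussian law under every $Q\in\Pi$. The coefficient of $r_1r_2$ is $S_{12}/\det S-2/(\lambda s_Ys_Z)$, which vanishes at
\[
\lambda^\star=\frac{2\det S}{s_Ys_ZS_{12}}>0 .
\]
At this value $\E_Q[g]$ is finite and constant on $\Pi$. Hence \eqref{eq:verify} below holds, and $Q^\star=P$. This covers the designs SYN1--SYN3 of \textsf{KLS}, two of which are not jointly Gaussian.

\section{Conclusion}
Exact Gaussian recovery holds because the marginals leave only one second moment undetermined, and $\lambda$ can be chosen to cancel its coefficient. The objective is then the divergence from the true law, up to a constant.

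\medskip\noindent
{\bf Limitations.} The results concern population laws and do not address estimation error. The value $\lambda^\star$ depends on the unobserved conditional covariance, so tuning still needs auxiliary information. When $Y$ and $Z$ are vectors there are several mixed monomials, and one parameter will not in general cancel them all.

\newpage
\appendix

\begin{center}
{\large\bf Appendix}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Theorem~\ref{thm:recovery}}
\label{app:recovery}

\begin{proof}
If $\sigma=0$, then $c=c_{\mathrm{oracle}}=0$ and $P=P_\rho$, so $H(Q)=\KL(Q\|P)$ for every $\lambda$.

Let $\sigma\neq0$. Then $P$ and $P_\rho$ have positive Gaussian densities, and
\[
g=\log\frac{dP}{dP_\rho}+\frac c\lambda
=\log p(y,z\mid x)-\log p(y\mid x)-\log p(z\mid x)+\frac{c(y,z)}{\lambda}
\]
is a polynomial of degree at most two in $(x,y,z)$. The monomial $yz$ occurs only in the first and last terms. In $\log p(y,z\mid x)$ its coefficient is $-(S^{-1})_{12}=\sigma/\det S$. In $c$ its coefficient is $-\beta$; for $c_{\mathrm{align}}$, this is because the two conditional means are affine, with slopes $\Sigma_{XY}/\Sigma_{YY}$ and $\Sigma_{XZ}/\Sigma_{ZZ}$. Thus $yz$ cancels from $g$ at $\lambda^\star=\beta\det S/\sigma$, which is positive by hypothesis.

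Every remaining monomial omits $y$ or omits $z$, so it has the same finite mean under all $Q\in\Pi$. Therefore
\begin{equation}\label{eq:verify}
H(Q)=\KL(Q\|P)+\E_Q[g]=\KL(Q\|P)+\E_P[g]\qquad(Q\in\Pi).
\end{equation}
The first equality is the chain rule for densities when $Q\ll P$, and both sides are infinite otherwise. Taking $Q=P$ gives $H(P)=\E_P[g]$, hence \eqref{eq:identity}. By Gibbs' inequality, $P$ is the unique minimizer.
\end{proof}

\subsection{Proposition~\ref{prop:converse}}

\begin{proof}
(i) The left side of \eqref{eq:q} increases continuously and strictly from $-\infty$ to $\infty$ on the interval $q^2<S_{11}S_{22}$, so there is exactly one solution $q$. Let $P^q$ be the Gaussian law obtained from $P$ by adding $q-\sigma$ to $\Sigma_{YZ}$. It is nondegenerate, lies in $\Pi$ and has the same CIA law $P_\rho$. By \eqref{eq:q}, the polynomial $\log(dP^q/dP_\rho)+c/\lambda$ has no $yz$ term. So \eqref{eq:verify} holds with $P^q$ in place of $P$, and $P^q$ is the unique bridge. It equals $P$ exactly when $q=\sigma$.

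(ii) Here $S_{11}S_{22}=\sigma^2>0$, so $P_\rho$ has a Lebesgue density, whereas $P$ is carried by a hyperplane. Thus $H(P)=\infty$, while $H(P_\rho)$ is finite.
\end{proof}

\subsection{Theorem~\ref{thm:gain}}

\begin{proof}
We may assume $\E_P[c]<\infty$, since otherwise $\delta_c=-\infty$. Put $v=c/\lambda$ and $a=-\log M$. As $H(Q^\star)\le H(P_\rho)<\infty$, the number $k=\KL(Q^\star\|R)\ge0$ is finite. Let $w=dQ^\star/dR$ and $\ell=\log w$.

The laws $Q^\star$ and $P_\rho$ have the same $(X,Y)$-marginal, so $Q^\star_{Z\mid X,Y}$ has density $we^{a-v}$ with respect to $P_{Z\mid X}$. Both divergences in \eqref{eq:gain} are then infinite wherever $P_{Z\mid X,Y}\not\ll P_{Z\mid X}$. Since the gain is defined, it follows that $P\ll P_\rho$, and the integrand in \eqref{eq:gain} equals $\E_P[\ell+a-v\mid X,Y]$. It is therefore enough to prove that $\ell\in L^1(P)$ and
\begin{equation}\label{eq:two}
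a\ge\E_{P_\rho}\big[v-\tfrac12v^2\big]+\tfrac12a^2,\qquad \E_P[\ell]\ge0 .
\end{equation}

\emph{The first inequality.} The function $\psi(r)=-\log r-\frac12(\log r)^2$ is concave on $(0,1]$, because $\psi''(r)=r^{-2}\log r$. By Jensen's inequality,
\[
\E_{P_\rho}\big[v-\tfrac12v^2\big]=\E_{P_\rho}[\psi(e^{-v})]\le\psi(M)=a-\tfrac12a^2 .
\]

\emph{The second inequality.} We use the mixture argument for entropy projections \citep{csiszar75,topsoe79}. Let $Q\in\Pi$ have $\KL(Q\|R)<\infty$. Put $u=dQ/dR$ and $w_t=(1-t)w+tu$ for $0<t<1$. The law $w_t\,dR$ is feasible, so optimality and then Gibbs' inequality give
\[
k\le(1-t)\,\E_{Q^\star}[\log w_t]+t\,\E_Q[\log w_t]\le(1-t)k+t\,\E_Q[\log(w+tu)].
\]
Hence $\E_Q[\log(w+tu)]\ge k$. The integrand is at most $\log u+w/u\in L^1(Q)$ and decreases to $\ell$ as $t\downarrow0$. By monotone convergence,
\begin{equation}\label{eq:projection}
\ell\in L^1(Q)\qquad\text{and}\qquad\E_Q[\ell]\ge k .
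\end{equation}
If $\KL(P\|P_\rho)<\infty$, we may take $Q=P$, and the proof is complete.

\medskip
\emph{The case $\KL(P\|P_\rho)=\infty$.} We extend \eqref{eq:projection} to $P$ by an exchange argument. It is a conditional version of the cyclical invariance of entropic optimizers \citep[cf.][]{backhoff22,bernton22}. By \eqref{eq:projection}, $\ell\in L^1(P_\rho)$ and $\E_{P_\rho}[\ell]\ge k$. In particular $Q^\star$ is equivalent to $P_\rho$, and we may take $\ell$ finite everywhere.

For $\mu,\nu\in\Pi$, let $\mu\otimes_X\nu$ be the law under which $(X,Y,Z)\sim\mu$, $(X,Y',Z')\sim\nu$, and the pairs $(Y,Z)$ and $(Y',Z')$ are independent given $X$. The crossed triples $(X,Y,Z')$ and $(X,Y',Z)$ then have law $P_\rho$. Set
\[
D=\ell(X,Y,Z)+\ell(X,Y',Z')-\ell(X,Y,Z')-\ell(X,Y',Z).
\]
Sample from $Q^\star\otimes_XQ^\star$, and exchange $Z$ with $Z'$ when $D>0$. By symmetry, the two resulting triples have a common law $Q$. The exchange preserves $X,Y,Y'$ and the unordered pair $\{Z,Z'\}$, so $Q\in\Pi$. Also $Q\le Q^\star+P_\rho$ as measures, and both summands have finite divergence from $R$, so $\KL(Q\|R)<\infty$. By construction $2\E_Q[\ell]=2k-\E[\max(D,0)]$, and \eqref{eq:projection} forces $D\le0$ almost surely.

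The same holds under the equivalent law $P_\rho\otimes_XP_\rho$. That law is invariant under $Z\leftrightarrow Z'$, which changes the sign of $D$. So $D=0$ almost surely under it, and hence also under $P\otimes_XQ^\star\ll P_\rho\otimes_XP_\rho$. Under $P\otimes_XQ^\star$ the last three terms of $D$ are integrable. Thus $\ell\in L^1(P)$ and $\E_P[\ell]=2\E_{P_\rho}[\ell]-k\ge k\ge0$, which completes \eqref{eq:two}.
\end{proof}

\end{document}
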